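# THE COST OF ESTIMATING OVERFLOW PROBABILITIES IN TANDEM QUEUES

Claude

*Autonomous unpublished manuscript*

We study the work needed, by any method, to estimate the probability that the last buffer of a tandem line reaches a given level during a busy cycle. Service is first come, first served, and all service times are independent. For lightly loaded lines with Poisson arrivals, $d$ stations, and $N$ exponential service phases in all, we show that the problem is NP-hard. This is so even if the level is 3, every service time is a mixture of at most two Erlang distributions, and an error by a factor $2^{N^c}$ is tolerated, for some $c>0$. With general phase-type service, and under the randomized exponential time hypothesis, the worst-case cost at any fixed level of at least 3 is $N^{\Theta(d)}$. In this sense neither splitting nor importance sampling can improve by more than a fixed power on solving the linear equations of the Markov chain. For finitely supported distributions written in binary, over a horizon of polynomially many customers, we locate the point at which the difficulty begins: two stations admit an unbiased estimator with polynomial work and relative variance, whereas three stations are NP-hard. The lower bounds concern the worst case over distributions, not a fixed line as the level grows.

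## INTRODUCTION

Overflow probabilities in a Markovian queueing network satisfy a system of linear equations. The usual reason for simulating instead is that the number of equations is exponential in the number of stations, while the cost of a sample path is not. When the probability is small, simulation keeps this advantage only if some variance reduction technique removes the dependence on rarity without bringing back the dependence on the size of the state space. The purpose of this paper is to find out whether such a technique exists for queues in series.

Glasserman, Heidelberger, Shahabuddin, and Zajic (1999) analyze multilevel splitting when every threshold has a bounded number of entry states. In their homogeneous model, the right splitting factor gives a fixed relative error with work of order $k^2$ for $k$ thresholds. They also try the method on the second buffer of a tandem pair, which lies outside their assumptions. When the first station is the bottleneck, one of their estimates is too small by a factor of 40. They close by raising the possibility that their restriction is intrinsic to the method, and by suggesting that higher dimensional problems call for knowledge of how the rare event happens. Glasserman et al. (1998) develop this point, and Glasserman and Kou (1995) exhibit a related failure of importance sampling.

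Later work has shown how to use such knowledge. Dean and Dupuis (2009) construct thresholds from subsolutions of a Hamilton–Jacobi equation, and Cérou et al. (2022) study the corresponding question for adaptive thresholds. For Jackson networks, Dupuis and Wang (2009) give asymptotically optimal importance sampling. Blanchet et al. (2011) bound the cost of splitting by a power of the overflow level that depends only on the number of bottlenecks, and Blanchet (2013) attains linear cost. Beyond exponential service, Buijsrogge et al. (2019) treat the total population of a tandem line, and Miyazawa (2017) bounds decay rates. These results hold the network fixed. They do not say whether the cost can be kept moderate as the model grows.

The known negative results that cover all algorithms use richer models. Papadimitriou and Tsitsiklis (1999) treat the control of multiclass networks, and Gamarnik (2007) treats general constrained random walks. Closest to our subject are results on acyclic networks in which every arc has its own data. Hagstrom (1988) shows that exact evaluation of the completion time distribution is hard, and De et al. (1997) prove hardness of the discrete time-cost tradeoff problem. Feng and Guo (2023), building on Arenas et al. (2021), approximate in polynomial time the probability that some path is open, and give evidence that the complementary probability is harder. A tandem line offers far less freedom. Its topology is fixed, it makes no decisions, and its customers are statistically identical.

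Nevertheless, a line conditioned to overflow can be made to solve a combinatorial problem. Picture a group of customers leaving the first station evenly spaced. Suppose the last buffer overflows only if the rear customer gains on the front one by the largest possible amount, and suppose short services are unlikely. The customers in the middle must receive enough short services to stay out of the way. Overflow is most probable if they receive just enough, so that none of them wastes time waiting. Whether they can do this is a packing problem, and the answer changes the overflow probability by an exponential factor.

We obtain results in three settings.

- For lines with Poisson arrivals and $N$ exponential phases in all, estimation within a factor $2^{N^c}$ is NP-hard at every fixed level $b\ge3$. Two Erlang service modes per station suffice (Theorem 1).
- For such lines with $d$ stations and any number of modes, linear equations solve the problem in time $N^{O(d)}$. Under the randomized exponential time hypothesis, every algorithm needs time $N^{\Omega(d)}$ (Theorem 2).
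- For finitely supported distributions written in binary and a polynomial horizon, the problem can be solved in polynomial time with two stations (Theorem 3) and is NP-hard with three (Theorem 4).

Thus, under these complexity hypotheses, the obstacle met by Glasserman et al. (1999) belongs to the problem, and no choice of thresholds or change of measure removes it for all tandem lines.

Section 1 describes the model. Section 2 relates overflow to a combinatorial problem, and §3 derives the first two theorems. Section 4 treats short lines, and §5 discusses the limits of the results. The longer proofs are in the appendix.

## 1. MARKOVIAN LINES

A *line* consists of $d$ single-server, first-come first-served stations with unlimited waiting room. Customers $0,1,\ldots$ arrive according to a renewal process and visit the stations in order. Customer 0 arrives at time 0 to an empty system. Service times are positive and independent of one another and of the arrivals, and their distribution depends only on the station.

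Let $D_0(i)$ be the arrival time of customer $i$, and let $S_j(i)$ and $D_j(i)$ be its service and departure times at station $j$. Then
$$D_j(i)=\max\{D_{j-1}(i),D_j(i-1)\}+S_j(i),\qquad D_j(-1)=0. \tag{1}$$
Hence $D_j(i)$ is nondecreasing in the service times. Altering them moves $D_j(i)$ by at most the sum of the absolute changes for customers $0,\ldots,i$.

Customer $i\ge b-1$ *causes an overflow* if its arrival at station $d$ brings the number there to at least $b$, that is, if
$$D_d(i-b+1)-D_{d-1}(i)>0. \tag{2}$$
Let $\gamma_b$ be the probability that this happens before the system is first empty.

A *Markovian line of size $N$* is a line of the following kind. At each station, service is a passage through an acyclic graph of phases, from a fixed initial phase. Every phase lasts an exponential time with mean 1. A fair coin then selects one of two successors, which may coincide and may be the end of service. The stations have $N$ phases in all, and arrivals are Poisson with rate $\lambda=1/(8N)$.

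In such a line every utilization is at most $1/8$, and no transition rate is smaller than $\lambda$. Let $J$ be the number of customers in the first busy cycle, and let $\pi_b$ be the steady-state probability that station $d$ holds at least $b$ customers. The next lemma is proved in the appendix.

**LEMMA 1.** *In a Markovian line of size $N$:*

(i) $P(J>r)\le 2^{-r}$ *for all integers $r\ge0$;*

(ii) $\gamma_b\ge(16N^2)^{-b(N+1)}$;

(iii) $\gamma_b/(12N)\le\pi_b\le\gamma_b\,(3+\log_2(1/\gamma_b))$.

This gives the benchmark against which simulation competes.

**PROPOSITION 1.** *For Markovian lines and $0<\varepsilon<1$, $\gamma_b$ can be computed deterministically with relative error $\varepsilon$ in time $(2bN\log_2(2/\varepsilon))^{O(d)}$.*

PROOF. Let $r=\lceil\log_2(1/\varepsilon)+b(N+1)\log_2(16N^2)\rceil$, and count a cycle as a failure if the population exceeds $r$ before overflow. By Lemma 1, this loses at most $2^{-r}\le\varepsilon\gamma_b$. What remains is an absorption probability for a chain with at most $(1+rN)^d$ transient states. Its linear equations can be solved exactly in time polynomial in their size. □

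We say that a randomized algorithm *estimates $\gamma$ within a factor $F$* if its output lies in $[\gamma/F,F\gamma]$ with probability at least $2/3$. The algorithm is given the full description of the line, and it need not be a simulation.

Our lower bounds use one of two standard hypotheses. The first is $\mathrm{NP}\ne\mathrm{RP}$; equivalently, no NP-complete problem has a bounded-error polynomial-time algorithm. The second is the *randomized exponential time hypothesis* (rETH): for some $\delta>0$, no bounded-error algorithm decides 3-SAT with $x$ variables in time $O(2^{\delta x})$. By the reductions of Impagliazzo et al. (2001), rETH implies the same statement, with another $\delta$, for 3-colorability of graphs with $x$ vertices.

## 2. OVERFLOW AS A SPACING PROBLEM

A *spacing problem* consists of an integer $m\ge2$, finite sets $A_1,\ldots,A_n$ of nonnegative integers, each containing 0, and integers $h_0,\ldots,h_n$. With $R_t=\max A_t$, we require
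$$h_0\ge2,\qquad 0\le h_t\le h_0,\qquad h_n=0,\qquad R_1+\cdots+R_n=mh_0 .$$
Its *size* is $s=m+n+h_0$. An *array* is a choice of $a_t(i)\in A_t$ for $1\le t\le n$ and $0\le i\le m$. Its gaps are
$$G_t(i)=h_0+\sum_{l\le t}\bigl(a_l(i)-a_l(i-1)\bigr),\qquad 1\le i\le m .$$
The array is a *solution* if
$$G_t(i)\ge h_t\quad\text{and}\quad G_n(i)=0\qquad\text{for all }t,i. \tag{3}$$

Write $T(i)=\sum_t a_t(i)$, so that $0\le T(i)\le mh_0$. The second condition in (3) is equivalent to $T(i)=(m-i)h_0$ for all $i$. In particular, every solution has
$$a_t(0)=R_t,\qquad a_t(m)=0\qquad\text{for all }t. \tag{4}$$

We turn a spacing problem into a line. Suppose that $b\ge3$ and
$$m\ge2b,\qquad R_t+1\le \frac{mh_0}{4b}\quad\text{for all }t. \tag{5}$$
Set
$$g=\frac{(m-b+2)h_0-1}{2(b-2)},\qquad \sigma=g+\frac{h_0}{2},\qquad\tau=g+h_0 .$$
By (5), $g\ge mh_0/(4b)\ge R_t+1$. Also
$$(m-b+2)\sigma-mg=\tfrac12. \tag{6}$$

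Let $\beta=s^3$ and $2n+2\le d\le2n+7$. The stations, in order, have the following *nominal* service times.

- First come $d-2n-1$ *spacers*, each with time $\tau$.
- For $t=1,\ldots,n$ there is a *random station* with time $1+a$, $a\in A_t$, followed by a *checker* with time $g+h_t$. Each $a<R_t$ has probability $2^{-\beta(R_t-a)}$. The value $R_t$ has the remaining probability, which is at least $1/2$.
- The last station has time $\sigma$.

All nominal times lie in $[1,\tau]$. In the actual line each is replaced by an Erlang variable of high order. The following result is proved in the appendix.

**PROPOSITION 2.** *There are absolute constants $s_0,c_0$ with the following property. Take a spacing problem of size $s\ge s_0$, a level $b\ge3$ satisfying (5), and $2n+2\le d\le2n+7$. Put $\Lambda=h_0m(m+1)/2$ and $p=2^{-\beta\Lambda}$. In time polynomial in $s$ one can construct a Markovian line with $d$ stations and size $N\le s^{c_0}$ such that*
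$$\gamma_b\ge p\,2^{-\beta/4}\ \text{ if a solution exists},\qquad \gamma_b\le p\,2^{-3\beta/4}\ \text{ otherwise}.$$
*Each service time is a mixture of at most $\max_t|A_t|$ Erlang distributions.*

An estimate of $\gamma_b$ within a factor $2^{\beta/5}$ therefore decides the spacing problem: compare it with $p2^{-\beta/2}$. By Lemma 1, $\pi_b$ and $\gamma_b$ differ by a factor polynomial in $s$, so for large $s$ an estimate of $\pi_b$ serves equally well.

## 3. THE COST OF MANY STATIONS

### 3.1. Two Service Modes

**THEOREM 1.** *Assume $\mathrm{NP}\ne\mathrm{RP}$. There is a constant $c>0$ such that, for every fixed $b\ge3$, no polynomial-time randomized algorithm estimates $\gamma_b$, or $\pi_b$, within a factor $2^{N^c}$ for all Markovian lines. This remains true when every service time is a mixture of at most two Erlang distributions.*

PROOF. In 3-Partition we are given $q=3m$ integers $w_j\in(B/4,B/2)$ with sum $mB$, and we ask whether they can be divided into $m$ groups of sum $B$. This is NP-complete even for unary input (Garey and Johnson 1979). We may assume that $m$ is large.

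Let $U=mB+1$ and $h_0=qU+B$. Use $q$ blocks of $m$ steps each. In block $j$, the first $m-1$ steps have $A_t=\{0,U\}$, the last has $A_t=\{0,U+w_j\}$, and every step has $h_t=(q-j)U$. Then $\sum R_t=mh_0$, condition (5) holds, and the size is polynomial.

Call $i$ a *descent* at step $t$ if $a_t(i-1)=R_t$ and $a_t(i)=0$. A step satisfying (4) with exactly one descent lowers that gap by $R_t$ and leaves the others unchanged.

Suppose a partition exists. In block $j$, give the last step a single descent at the index of the group containing $j$. Give the other $m-1$ steps single descents at the other $m-1$ indices. Through block $j$, each gap has fallen by at most $jU+B$, so it is at least $(q-j)U$. In the end each has fallen by exactly $qU+B$. Thus (3) holds.

Conversely, take a solution. By (4), $\sum_iG_t(i)=\sum_{l>t}R_l$. Just before the last step of block $j$, the nonnegative excesses $G_t(i)-(q-j)U$ therefore sum to
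$$U+\sum_{j'\ge j}w_{j'}<2U .$$
A descent at the last step uses up an excess of $U+w_j$, so there is at most one. By (4) there is exactly one, and we place item $j$ in the group with that index.

All other steps change gaps by multiples of $U$. Since $G_n(i)=0$, the weight of group $i$ is congruent to $B$ modulo $U$. It lies in $[0,mB]$, and so equals $B$.

Now apply Proposition 2 with $d=2n+2$ and $c=1/c_0$, for which $N^c\le s\le\beta/5$. □

### 3.2. The Exponent

**THEOREM 2.** *Assume rETH. There is a constant $a>0$ such that, for every $b\ge3$ and every sufficiently large $d$, no randomized algorithm estimates $\gamma_b$, or $\pi_b$, within a factor 2 in time $O(N^{ad})$ for all Markovian lines with $d$ stations.*

By Proposition 1, the bound for $\gamma_b$ is best possible apart from the value of $a$.

To prove the theorem we encode the search for a $k$-clique in $O(k)$ stations. We first do so with walks that have individual step sets, and then show how identical customers can be forced to follow them. The layout resembles the grid problem of Marx (2007). The code below uses the convexity idea of Behrend (1946), which Abboud et al. (2014) apply to cliques.

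Take a simple graph on $\{1,\ldots,V\}$ and an integer $k$ with $2\le k\le V$. Define $\phi(v)=v+kVv^2$. For $r\le k$,
$$\phi(v_1)+\cdots+\phi(v_r)=r\phi(v)\quad\Longrightarrow\quad v_1=\cdots=v_r=v. \tag{7}$$
Indeed, $|\sum v_l-rv|<kV$, so the equation forces both $\sum v_l=rv$ and $\sum v_l^2=rv^2$. Hence $\sum(v_l-v)^2=0$.

Put
$$m=k+1,\quad n=3k+1,\quad C=\phi(V),\quad H=kC,\quad Q=(m+2)H .$$
For $1\le i,q\le k$, with $u$ and $v$ ranging over vertices, define
$$\begin{aligned}
B_{3q-2}(i)&=\{Q\phi(v)+\phi(u):\ u=v\text{ if }i=q,\ \ uv\text{ an edge if }i\ne q\},\\
B_{3q-1}(i)&=\{-2Q\phi(v)\},\qquad B_{3q}(i)=\{Q\phi(v)\},\qquad B_n(i)=\{-k\phi(u)\}.
\end{aligned}$$
Let $\omega_t=0$ if $t=n$ or $t$ is a multiple of 3, and let $\omega_t=QC$ otherwise. Set $B_t(0)=\{\omega_{t-1}-\omega_t\}$ and $B_t(m)=\{\omega_t-\omega_{t-1}\}$. All elements of these sets have absolute value at most $2QC$.

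**LEMMA 2.** *The graph has a $k$-clique if and only if there are walks $z_t(i)$, $0\le i\le m$, with $z_0(i)=z_n(i)=0$ and $z_t(i)-z_{t-1}(i)\in B_t(i)$, such that*
$$z_t(i)\ge z_t(i-1)-H\qquad\text{for all }t\text{ and }1\le i\le m. \tag{8}$$

PROOF. The outer walks are necessarily $z_t(0)=-\omega_t$ and $z_t(m)=\omega_t$. Given a clique $u_1,\ldots,u_k$, let walk $i$ take the values
$$Q\phi(u_q)+q\phi(u_i),\qquad -Q\phi(u_q)+q\phi(u_i),\qquad q\phi(u_i)$$
at times $3q-2$, $3q-1$, and $3q$, and return to 0 at time $n$. These steps are allowed, and (8) holds because $0\le q\phi(u_i)\le H$.

Conversely, take walks as in the statement. Chaining (8) to the outer walks gives
$$|z_t(i)|\le\omega_t+mH. \tag{9}$$
For $1\le i\le k$ and $t\le3k$, write $z_t(i)=Qx_t(i)+y_t(i)$. Here $y_t(i)\in[0,H]$ is the sum of the terms $\phi(u)$ used so far, and $x_t(i)$ is an integer.

At $t=3q$, (9) gives $Q|x_t(i)|\le(m+1)H<Q$, so $x_t(i)=0$. By (7) with $r=2$, walk $i$ therefore uses the same vertex $v$ in all three steps of block $q$. Call it $v_{iq}$. Then
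$$x_{3q-2}(i)=\phi(v_{iq})=-x_{3q-1}(i).$$
Since $2H<Q$, (8) makes $x_t(i)$ nondecreasing in $i\in\{1,\ldots,k\}$. Applying this at both times shows that $v_{iq}$ does not depend on $i$.

Let $u_{iq}$ be the vertex $u$ used by walk $i$ in block $q$. From $z_n(i)=0$ and (7) with $r=k$, it does not depend on $q$; call it $u_i$. The definition of $B_{3q-2}(q)$ gives $v_{iq}=v_{qq}=u_q$. The definition of $B_{3q-2}(i)$ then shows that $u_iu_q$ is an edge whenever $i\ne q$. □

PROOF OF THEOREM 2. Let $K=7QC$, and merge the step sets into
$$\tilde A_t=\bigcup_{j=0}^m\{(m-j)K+x:\ x\in B_t(j)\}.$$
The largest element comes from $j=0$ and the smallest from $j=m$. Let $A_t$ be the translate of $\tilde A_t$ with minimum 0. Then $R_t=mK-2(\omega_t-\omega_{t-1})$, and these numbers sum to $mnK$.

Take $h_0=nK$, $h_n=0$, and $h_t=(n-t)K-H$ for $0<t<n$. This is a spacing problem of size $V^{O(1)}$. It satisfies (5) when $k\ge3b$, because $R_t+1\le2mK$ and $n\ge8b$.

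For any array, let $\tilde a_t(i)$ be its untranslated entries and put
$$z_t(i)=\sum_{l\le t}\bigl(\tilde a_l(i)-(m-i)K\bigr).$$
Then $G_t(i)=(n-t)K+z_t(i)-z_t(i-1)$. Walks as in Lemma 2 therefore yield a solution.

Conversely, take a solution. By (4), $z_t(0)=-\omega_t$ and $z_t(m)=\omega_t$. By (3), inequality (8) holds and $z_n(i)=0$. Hence (9) holds, and every increment of $z(i)$ has absolute value at most $4QC$. Such an increment equals $(i-j)K+x$ for some $j$ and some $x\in B_t(j)$. If $j\ne i$, its absolute value is at least $5QC$. So $j=i$, and the walks are as in Lemma 2. The spacing problem is thus solvable exactly when there is a $k$-clique.

Given $d$, let $k=\lfloor(d-4)/6\rfloor$, so that $2n+2\le d\le2n+7$. For large $d$ we also have $k\ge3b$ and $d\le7k$. By Proposition 2, an estimate in time $O(N^{ad})$ decides $k$-clique in time $O(V^{c_1ak}+V^{c_1})$, where $c_1$ is an absolute constant.

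The last step is standard (Chen et al. 2006). Divide the $x$ vertices of a 3-coloring instance into $k$ nearly equal groups. Form a graph whose vertices are the proper colorings of single groups, joining two when they belong to different groups and are compatible. Add isolated vertices to make $V=k3^{\lceil x/k\rceil}$. This graph has a $k$-clique exactly when the instance is 3-colorable.

For fixed $k$, we can therefore decide 3-colorability in time $O(3^{c_1ax}+3^{c_1x/k})$. If $a$ is small and $d$ is large, this contradicts rETH. □

### 3.3. Consequences for Simulation

Let $Y$ be an unbiased estimator of $\gamma_b$. Let $w\ge1$ be the expected work needed to produce it, including any work spent choosing thresholds, running pilots, or computing a change of measure. Its work-normalized relative second moment is $wE[Y^2]/\gamma_b^2$.

**COROLLARY 1.** *Fix $b\ge3$ and a procedure that generates such an estimator from the description of a Markovian line. If $\mathrm{NP}\ne\mathrm{RP}$, then $wE[Y^2]/\gamma_b^2$ is not bounded by a polynomial in $N$ and $\log(1/\gamma_b)$. Under rETH, for each sufficiently large $d$, it is not $O(N^{ad/2})$ on lines with $d$ stations.*

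PROOF. Suppose the quantity is at most an integer $B$. Then $w\le B$ and $E[Y^2]\le B\gamma_b^2$. Average $24B$ copies, and stop if the work exceeds $144B^2$. By the inequalities of Chebyshev and Markov, this estimates $\gamma_b$ within a factor 2. Now use Lemma 1(ii) and Theorems 1 and 2. □

The proof of Proposition 2 also describes how the rare event happens. Suppose the spacing problem is solvable. Conditional on overflow, with probability at least $1-2^{-\beta/2}$ the service modes of some $m+1$ consecutive customers form a solution. A typical overflow path thus displays a 3-partition or a clique.

## 4. SHORT LINES WITH GENERAL DISTRIBUTIONS

A short line can also have many entry states, because residual service times are part of the state. In this section the interarrival and service distributions are arbitrary finitely supported distributions, with rational values and probabilities written in binary.

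Let $\gamma_{b,n}$ be the probability that one of the first $n$ customers causes an overflow before the system is first empty. Here *polynomial* means polynomial in $n$ and the length of the description. The number of states can be exponential in these quantities, even with two stations.

**THEOREM 3.** *For two stations and $2\le b\le n$, there is an unbiased estimator of $\gamma_{b,n}$ that takes values in $[0,21n^5\gamma_{b,n}]$ and can be generated in polynomial expected time.*

Thus $O(n^5/\varepsilon^2)$ replications give relative standard error $\varepsilon$, whichever station is the bottleneck.

**THEOREM 4.** *Assume $\mathrm{NP}\ne\mathrm{RP}$, and fix $d\ge3$. No polynomial-time randomized algorithm estimates $\gamma_{b,n}$ within a factor 2 for all stable lines with $d$ stations. The same holds for $\gamma_b$, with time polynomial in $b$ and the length of the description.*

Both theorems are proved in the appendix. Overflow requires a whole family of inequalities, one for each customer who might hold up the rear of the group. With two stations, a cyclic rotation of the inputs reduces this family to its two end members, at a polynomial loss in probability. With three, the distributions can be chosen so that every member of the family is binding on the most likely paths.

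## 5. CONCLUDING REMARKS

Under standard complexity hypotheses, no general-purpose method estimates rare overflow probabilities in tandem lines at a cost polynomial in the size of the model. For Markovian lines, the dependence on dimension seen in the linear equations is unavoidable up to a constant factor in the exponent. Neither routing, dependence between inputs, heavy tails, nor long busy cycles is needed to produce the difficulty.

The results are worst-case statements. They are compatible with asymptotically optimal estimators for each fixed line as $b\to\infty$; what they limit is the dependence on the line of any bound that holds at all levels. The hard service distributions have several modes, some with exponentially small weight, and Theorem 4 also uses finely specified times.

A polynomial guarantee for long lines must therefore restrict the distributions. For exponential service, $\pi_b$ is given by the product form. Whether log-concave service densities suffice is a natural question that our arguments do not answer.

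## APPENDIX: PROOFS

**PROOF OF LEMMA 1.** (i) Some server is working whenever the system is nonempty. If $J>r$, the sum of the first $r$ interarrival times is therefore at most the total service time of customers $0,\ldots,r-1$. That total is stochastically bounded by a sum of $rN$ unit exponentials. Chernoff's bound with $\theta=1/(2N)$ gives
$$P(J>r)\le\Bigl(\frac{\lambda}{\lambda+\theta}(1-\theta)^{-N}\Bigr)^r\le(2/5)^r .$$

(ii) Overflow occurs if there are first $b-1$ arrivals, followed by at most $bN$ phase completions that carry all $b$ customers to station $d$. The total jump rate is at most $\lambda+d\le2N$. Each required jump thus has conditional probability at least $1/(16N^2)$.

(iii) By regeneration, $\pi_b$ is the expected time per cycle with at least $b$ customers at station $d$, divided by the expected length of a cycle, including its idle period.

A busy period has at most $(N+1)J$ holding times. Given the jump chain, each has mean at most 1. Since $E[J]\le2$, the denominator lies between $8N$ and $12N$.

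The numerator is at least $\gamma_b$, because an overflow lasts at least until the current phase at station $d$ ends. For every integer $r\ge0$, it is at most
$$(N+1)E[J;\text{overflow}]\le(N+1)(r\gamma_b+2^{1-r}).$$
Take $r=\lceil\log_2(1/\gamma_b)\rceil$. □

**PROOF OF PROPOSITION 2.**

*Step 1: the phases.* Put $\nu=\beta(\Lambda+1)$ and $\eta=1/(5\nu d)$. Choose a multiple $M$ of $2(b-2)$, polynomially bounded in $s$, such that
$$M>\beta mh_0,\qquad 2\nu d\exp\{-M\eta^2/(4\tau)\}\le2^{-\nu}.$$
A nominal time $x$ will be realized by exactly $Mx$ phases. This number is an integer.

At a station with constant nominal time, use a single chain of phases. Random station $t$ begins with a chain of $\beta R_t$ phases, which is left at the first toss of tails. If this is toss $\beta(R_t-a)$ for some $a\in A_t$, the outcome is $a$. In every other case, including no tails, the outcome is $R_t$. Service then enters a second chain at the point that makes the total number of phases $M(1+a)$. This gives the prescribed probabilities, and $N\le d(M\tau+\beta mh_0)$ is polynomial in $s$.

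From now on we measure time in units of $M$. Let $\mathcal G$ be the event that all service times of customers $0,\ldots,\nu-1$ are within $\eta$ of their nominal values. A sum of $l$ unit exponentials differs from $l$ by more than $y$, where $0\le y\le l$, with probability at most $2e^{-y^2/(4l)}$. Given the arrivals and the nominal values, $\mathcal G$ therefore fails with probability at most $2^{-\nu}$.

The *nominal line* has the same arrivals and the nominal service times. On $\mathcal G$, its departure times for these customers differ from the actual ones by at most $1/5$.

*Step 2: the nominal line.* Let $u(i)$ be the time at which customer $i$ leaves the last spacer, and $v(i)$ the time at which it reaches station $d$. Put $\kappa=\sum_{t=1}^n(1+g+h_t)$. Then
$$u(i)-u(i-1)\ge\tau,\qquad v(i)-v(i-1)\ge g,\qquad \kappa\le v(i)-u(i)\le\kappa+mh_0. \tag{10}$$
For the last inequality, raise every intermediate service time to its maximum. All are then at most $\tau$, so nobody waits at these stations and the transit time is $\kappa+mh_0$. Monotonicity gives the claim.

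It follows from (10) that $v(i)-v(i-r)\ge rg+(r-m)^+h_0$. By (1), the left side of (2) in the nominal line is
$$\max_{b-1\le r\le i}\bigl\{(r-b+2)\sigma-(v(i)-v(i-r))\bigr\}. \tag{11}$$
By (6), the term with index $r$ is at most $\tfrac12-|r-m|h_0/2$. In particular, it is at most $-\tfrac12$ unless $r=m$.

*Step 3: the lower bound.* Suppose a solution exists. Consider the event that customers $0,\ldots,m$ all arrive by time $1/M$, that their outcomes at the random stations form a given solution, and that $\mathcal G$ holds. These customers belong to the first cycle, and in the nominal line they leave the spacers exactly $\tau$ apart.

By induction on $t$, none of them waits at a random station or a checker. Customers $i-1$ and $i$ enter random station $t$ separated by $g+G_{t-1}(i)\ge g\ge1+R_t$. They enter checker $t$ separated by $g+G_t(i)\ge g+h_t$.

Hence $v(m)-v(0)=mg$, and (11) is at least $1/2$ for $i=m$. The actual margin is at least $1/2-2/5>0$, so overflow occurs.

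A solution has $\sum_i(mh_0-T(i))=\Lambda$, so its probability is at least $p2^{-n(m+1)}$. The arrival requirement has probability at least $(16Nm)^{-m}$, as one sees by asking each of the $m$ interarrival times to be at most $1/(mM)$. Since $\beta=s^3$, for large $s$ we get
$$\gamma_b\ge\tfrac12\,p\,2^{-n(m+1)}(16Nm)^{-m}\ge p\,2^{-\beta/4}.$$

*Step 4: the upper bound.* Suppose that overflow occurs in the first cycle, $J\le\nu$, and $\mathcal G$ holds. Then (11) exceeds $-2/5$ for some $i<\nu$. Its maximum must be attained at $r=m$. Relabel customers $i-m,\ldots,i$ as $0,\ldots,m$. By (6),
$$v(m)-v(0)<mg+1 .$$

In the nominal line, customer $i$ leaves checker $t$ at time
$$u(0)+i\tau+\sum_{l\le t}(1+g+h_l+a_l(i))+e_t(i). \tag{12}$$
Here $e_t(i)$ is $u(i)-u(0)-i\tau$ plus the time the customer has waited since leaving the spacers. Thus $0\le e_t(i)\le e_n(i)$. By (10),
$$v(i)\le v(m)-(m-i)g<u(0)+\kappa+mh_0+ig+1 .$$
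Comparing this with (12) at $t=n$ gives
$$T(i)+e_n(i)<(m-i)h_0+1. \tag{13}$$
Since $T(i)$ is an integer, $T(i)\le(m-i)h_0$ for every $i$.

Suppose equality holds for every $i$. Then (13) gives $e_t(i)<1$ for all $t$ and $i$. Successive departures from checker $t$ are at least $g+h_t$ apart, so (12) yields $G_t(i)>h_t-1$. By integrality $G_t(i)\ge h_t$, and the array is a solution.

If the array is not a solution, it therefore has $\sum_i(mh_0-T(i))\ge\Lambda+1$. Any such array has probability at most $2^{-\nu}=p2^{-\beta}$. There are at most $(mh_0+1)^{n(m+1)}$ arrays and at most $\nu$ positions for the group.

Allowing for $J>\nu$ and for the failure of $\mathcal G$, the probability of an overflow in which no $m+1$ consecutive customers of the cycle carry a solution is at most
$$\bigl(2+\nu(mh_0+1)^{n(m+1)}\bigr)\,p\,2^{-\beta}.$$
The first factor is $2^{O(s^2\log s)}$, so the bound is at most $p2^{-3\beta/4}$ for large $s$. This completes the proof. Together with Step 3, it also proves the statement about overflow paths in §3.3. □

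In the remaining proofs, $X_j$ is the time between the arrivals of customers $j-1$ and $j$. The service times of customer $j$ at stations 1 and 2 are $Y_j$ and $Z_j$. We write $X[i,j]=X_i+\cdots+X_j$, with empty sums equal to zero, and similarly for $Y$ and $Z$.

**PROOF OF THEOREM 3.** We combine a cyclic rotation argument (see Spitzer 1956), the rounding used for knapsack counting by Gopalan et al. (2011), and the coverage estimator of Karp et al. (1989).

*Step 1: a cover.* Let $F$ be the event that one of the first $n$ customers causes an overflow, in any cycle. That cycle begins with one of these customers, so regeneration gives $P(F)\le n\gamma_{b,n}$.

Put $q=l+b-1$. For $k\le l$, (1) gives
$$\begin{aligned}
D_2(l)&=\max_{k'\le l}\{D_1(k')+Z[k',l]\},\qquad D_1(k)=\max_{i\le k}\{X[1,i]+Y[i,k]\},\\
D_1(q)&=\max\Bigl\{D_1(k)+Y[k+1,q],\ \max_{k<j\le q}\bigl(X[1,j]+Y[j,q]\bigr)\Bigr\}.
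\end{aligned}$$
Hence $F$ is the union, over triples $\alpha=(i,k,l)$ with $0\le i\le k\le l$ and $q<n$, of the events $F_\alpha$ defined by
$$Y[k+1,q]<Z[k,l],\qquad X[i+1,j]+Y[j,q]<Y[i,k]+Z[k,l]\quad(k<j\le q). \tag{14}$$

*Step 2: rotation.* Let $F'_\alpha$ be defined by (14) with only $j=k+1$ and $j=q$ retained. Introduce the independent sums
$$W_1=X[i+1,k+1]-Y[i,k],\quad W_2=X[k+2,q],\quad W_3=Y[k+1,q-1],\quad W_4=Y_q-Z[k,l].$$
Then
$$F'_\alpha=\{W_3+W_4<0,\ \ W_1+W_3+W_4<0,\ \ W_1+W_2+W_4<0\}.$$

Cyclically rotating the pairs $(X_{j+1},Y_j)$, $k<j<q$, preserves their joint law and all four sums. The differences $X_{j+1}-Y_j$ are the increments in $j$ of the left side of the second inequality in (14).

Rotate these increments so that they begin just after a largest partial sum. Every partial sum is then at most the greater of zero and the total, so the left side is largest at an endpoint. Every outcome in $F'_\alpha$ thus has a rotation in $F_\alpha$, and $P(F'_\alpha)\le nP(F_\alpha)$.

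*Step 3: rounding.* For a finitely supported variable $W$, group its support points $x$ according to the value of $\lfloor\log_{1+1/n}P(W\le x)\rfloor$. Round each point down to the least point of its group. This multiplies the distribution function by at most $1+1/n$ everywhere.

Build each $W_r$ one term at a time, rounding after every addition, and call the result $\hat W_r\le W_r$. Adding an independent term preserves a multiplicative bound between distribution functions. If $W_r$ has $n_r$ terms, we therefore have
$$P(\hat W_r\le x)\le(1+1/n)^{n_r}P(W_r\le x)\quad\text{for all }x,\qquad \sum_r n_r\le3n .$$

Define $\hat F_\alpha$ like $F'_\alpha$, with $\hat W_r$ in place of $W_r$. The event is decreasing in each of the four independent sums. Hence $\hat F_\alpha\supseteq F'_\alpha$, and replacing one sum at a time gives $P(\hat F_\alpha)\le e^3P(F'_\alpha)$.

Let $p_*$ be the smallest atom of the input distributions. Every atom that arises has probability at least $p_*^{3n}$, so each rounded partial sum takes $O(1+n^2\log(1/p_*))$ values. These partial sums form Markov chains whose values and probabilities have polynomial bit length.

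We can therefore compute $P(\hat F_\alpha)$ exactly by enumerating the four final values. We can also sample the inputs conditional on $\hat F_\alpha$: draw the final values, sample each chain and its summands backward, and draw the unused inputs from their own laws.

*Step 4: the estimator.* Let $\Sigma=\sum_\alpha P(\hat F_\alpha)$. There are at most $n^3$ triples, so
$$\Sigma\le e^3n^4P(F)\le21n^5\gamma_{b,n}.$$
If $\Sigma=0$, return 0. Otherwise choose $\alpha$ with probability $P(\hat F_\alpha)/\Sigma$ and sample the inputs conditional on $\hat F_\alpha$. Let $L$ be the number of events $\hat F_{\alpha'}$ containing the sample. Return $\Sigma/L$ if the event defining $\gamma_{b,n}$ occurs, and return 0 if not.

The sampling law has density $L/\Sigma$ relative to the original law, and $L\ge1$ on the event. The estimator is therefore unbiased and bounded by $\Sigma$. □

**PROOF OF THEOREM 4.** Take nonnegative integers $w_1,\ldots,w_{2r}$, written in binary, with sum $W>0$. It is NP-complete to decide whether some $r$ of them have sum $W/2$: pad an instance of Partition (Garey and Johnson 1979) with as many zeros as it has entries. Put
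$$m=2r+1,\qquad b=m+1,\qquad\tau=4m^2,\qquad\xi_j=\frac{w_j}{4W}.$$
We first take $d=3$.

*Step 1: the values.* Assign to each input a *designated set*:

| Input | Designated set |
|---|---|
| $X_1$ | $\{\tau+2\}$ |
| $X_j$, $2\le j\le m$ | $\{\tau+2j+\xi_{j-1},\ \tau+2j+1\}$ |
| $Y_j$, $0<j<m$ | $\{\tau-2j(j+1)\}$ |
| $Y_j$, $j=0,m$ | $\{\tau-2j(j+1)+1/8\}$ |
| $Z_j$, $0<j<m$ | $\{\tau-2j-2,\ \tau-2j-1+\xi_j\}$ |
| $Z_j$, $j=0,m$ | $\{\tau-2j-2\}$ |

The common law of the $X_j$ will be supported on the union of their designated sets, and likewise for the $Y_j$ and the $Z_j$. Station 3 has the constant service time
$$T_0+\frac18+\frac1{16W},\qquad\text{where }T_0=r+\sum_{j=1}^m(\tau-2j-2).$$

Every $Y$ value is smaller than every $X$ value, so nobody waits at station 1. By (1), $D_2(m)-D_2(0)=\max_{0\le j\le m}L_j$, where
$$L_j=X[1,j]+Y_j+Z[j,m]-Y_0-Z_0 .$$
Let $F$ be the event that customer $m$ reaches station 3 before customer 0 leaves it. All values in the table are multiples of $1/(8W)$, so
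$$F=\{L_j\le T_0+1/8\text{ for }0\le j\le m\}.$$

Let a bar denote the integer part of an input, and let $\bar L_j$ be $L_j$ computed from integer parts. The fractional parts of $Y_0$ and $Z_0$ sum to at most $3/8$. Hence $\bar L_j\le T_0$ for all $j$ on $F$.

*Step 2: the probabilities.* The *price* of an input is its coefficient in $\sum_{j=0}^m(j+1)L_j$.

- The price of $X_i$ is $\sum_{j\ge i}(j+1)$.
- For $i\ge1$, the price of $Y_i$ is $i+1$ and that of $Z_i$ is $\sum_{j\le i}(j+1)$.
- The prices of $Y_0$ and $Z_0$ are negative.

Within each of the three families, the integer parts of the designated sets occupy disjoint intervals. Intervals farther to the right have strictly smaller prices.

For each family define a continuous piecewise linear function $f$, equal to zero at the leftmost point. On an interval with price $P$ its slope is $2P$. Between consecutive intervals with prices $P>P'$ its slope is $P+P'$. Then $f$ is concave, takes integer values at integers, and is polynomially bounded in $m$. For an input with price $P$, the function $f(\bar x)-2P\bar x$ attains its maximum over the support exactly on that input's designated set.

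Give each support point $x$ probability proportional to $2^{\beta f(\bar x)}$, where $\beta$ is now the least integer with $2^\beta\ge100(2m)^{3m+2}$. These probabilities have polynomial bit length.

The *score* of an outcome of the $3m+2$ inputs is the sum of the values $f(\bar x)$, so the probability of an outcome is proportional to $2^{\beta\cdot\text{score}}$. The score equals
$$\sum_{\text{inputs}}\bigl(f(\bar x)-2P\bar x\bigr)+2\sum_{j=0}^m(j+1)\bar L_j. \tag{15}$$
Call an outcome *tight* if every input lies in its designated set and $\bar L_j=T_0$ for all $j$. By (15), all tight outcomes have the same score, and every other outcome in $F$ has a score smaller by at least 1.

*Step 3: the tight outcomes.* When the inputs lie in their designated sets,
$$\bar L_j-\bar L_{j-1}=\bar X_j-4j-\bar Z_{j-1}.$$
Also $\bar L_0=\bar Z[1,m]$. An outcome is therefore tight exactly when $X_{j+1}$ and $Z_j$ take their upper values for the same set $I\subseteq\{1,\ldots,2r\}$ of indices, and $|I|=r$. Let $p$ be the common probability of these outcomes. For each of them,
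$$L_0=T_0+\sum_{j\in I}\xi_j,\qquad L_m=T_0+\sum_{j\notin I}\xi_j,\qquad L_j\le T_0+\tfrac14-\tfrac18\quad(0<j<m).$$
Since $\sum\xi_j=1/4$, a tight outcome lies in $F$ exactly when $\sum_{j\in I}w_j=W/2$.

Thus $P(F)\ge p$ if the required set exists. Otherwise $P(F)\le p/100$, since there are at most $(2m)^{3m+2}$ outcomes and each one in $F$ has probability at most $p2^{-\beta}$.

*Step 4: a stable line.* Let $S$ be the largest possible total service time of one customer, and let $\epsilon=p/100$. Draw each interarrival time from the law of Step 2 with probability $\epsilon$, and otherwise set it equal to $2bS$. The mean interarrival time now exceeds $S$, so the line is stable.

If any of the first $m$ interarrival times is long, the cycle ends with fewer than $b$ customers. If all $m$ are short, then $F$ implies overflow. If in addition the next one is long, overflow implies $F$. For every $n\ge b$, it follows that
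$$\epsilon^mP(F)\le\gamma_{b,n}\le\gamma_b\le\epsilon^m(P(F)+\epsilon).$$
Both probabilities are at least $\epsilon^mp$ if the required set exists, and at most $\epsilon^mp/50$ if it does not. An estimate within a factor 2 distinguishes the cases, and we may take $n=b$.

For $d>3$, put $d-3$ stations with constant service time 1 at the front and include them in $S$. Nobody waits at these stations, so they only shift the arrivals. □
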